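\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\title[Decay without residual under boundary feedback]{Exponential Decay without Residual for Split Three-Point Schemes under Boundary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 65M12, 93D05; Secondary: 35L50}
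\keywords{Boundary feedback control, multi-dimensional hyperbolic system, dimensional splitting, discrete Lyapunov function, numerical boundary layer}

\begin{document}

\begin{abstract}
We consider diagonal linear hyperbolic systems with non-vanishing velocity components on a box in $\R^d$. They are discretized by dimensional splitting and 3-point schemes, and closed by a dissipative boundary feedback. For a scalar equation with constant coefficients, Herty, Hinzmann, M\"uller and Thein bounded the discrete Lyapunov function $\cL^n$ by $e^{-C_Lt_n}\cL^0$ plus a residual that depends on the solution. We remove the residual: for non-degenerate scheme parameters and all sufficiently fine meshes,
$\cL^n\le K\exp(-(C_L-K\Delta t^{\theta})t_n)\cL^0$ for all $n$, with $K$ and $\theta>0$ independent of the mesh and the initial data. For constant coefficients every $\ell^2$-stable 3-point scheme is covered, from Lax--Wendroff to Lax--Friedrichs. We also allow variable velocities, coupling source terms, non-separable weights, and non-local feedbacks that do not focus the outflow on a few cells. One can take $\theta=1$ in one dimension, and for monotone constant-coefficient schemes with feedback between opposite boundary points. Examples show that in general one cannot drop the factor $K$, a loss of order $\Delta t$ in the rate, or the restriction on focusing.
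\end{abstract}

\maketitle

\section{Introduction}

Exponentially weighted $L^2$-norms are the standard Lyapunov functions for the boundary stabilization of hyperbolic systems in one space dimension, see \cite{BC,CAB}. Herty and Thein \cite{HT} extended the method to diagonal systems in several dimensions. If the weights satisfy a differential inequality with a constant $C_L>0$, and the weighted inflow does not exceed the weighted outflow, then the Lyapunov function decays at the rate $C_L$.

Whether a numerical scheme inherits this decay has mostly been studied in one dimension. Upwind schemes are treated in \cite{BH,GS}, first-order conservative schemes in \cite{H}, and slope limiter schemes in \cite{Dus}. Banda and Weldegiyorgis \cite{BW} obtain a rate for a scheme with artificial viscosity, imposing the feedback on the discrete derivative as well as on the state.

In several dimensions the closest work is that of Herty, Hinzmann, M\"uller and Thein \cite{HHMT}. They treat a scalar equation with constant velocity on a box, dimensional splitting with 3-point schemes, separable weights, and feedback between opposite boundary points. Their main result \cite[Theorem 2.7]{HHMT} bounds the discrete Lyapunov function $\cL^n$ by $e^{-C_Lt_n}\cL^0$ plus a weighted sum of residuals. The residuals depend on the computed solution, have no fixed sign, and are not estimated there by the initial data. The bound therefore leaves open whether $\cL^n$ tends to zero. Yang and Yong \cite{YY} proved mesh-uniform exponential stability for upwind discretizations of discrete-velocity kinetic models. Their argument uses Jensen's inequality and hence the monotonicity of the scheme.

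In this paper we prove that, on fine meshes and for scheme parameters as in Assumption \ref{as:scheme},
\[
\cL^n\le K\exp\big(-(C_L-K\Delta t^\theta)t_n\big)\,\cL^0\qquad\text{for all }n\ge0 .
\]
The schemes, the ghost cells and the Lyapunov function are those of \cite{HHMT}, and non-monotone schemes are included. The estimate holds for the coupled systems with variable coefficients of \cite{HT}, provided the domain is a box, the velocities and weights are of class $C^2$, and no velocity component vanishes. The feedback may be nonlinear and non-local, subject to a condition that prevents focusing. The limit $C_L$ of the rate is optimal. We obtain the optimal exponent $\theta=1$ in one dimension and for a class of monotone schemes with feedback between opposite points. In the remaining cases our exponent is very small, and we do not claim that it is sharp.

The proof starts from a standard summation by parts identity, cf.\ \cite{CLa,CLu}. We then modify the energy near the boundary. This is a classical device, see \cite{BeC} for its use at outflow boundaries, and the geometric profiles that occur are familiar from numerical boundary layers \cite{BoC}. Two ingredients appear to be new. The first is an explicit inflow correction that restores the constant of the continuous boundary flux, also for non-monotone schemes (Lemma \ref{la:layer}). The second is an estimate showing that the controlled solution cannot concentrate at the edges of the box, where the corrections for different directions interfere (Lemmas \ref{la:edge} and \ref{la:closed}).

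\section{Description of the Problem}

We state the continuous problem first, and then the scheme and the main result.

\begin{problem}[IBVP on a box]
Let $\Omega=\prod_{k=1}^d(0,D_k)$. For given initial data find $\V w:[0,\infty)\times\Omega\to\R^m$ such that, for $i=1,\dots,m$,
\begin{equation}\label{eq:pde}
\partial_tw_i+\V a_i(\V x)\cdot\nabla w_i+(\V B(\V x)\V w)_i=0\ \text{ in }\Omega,\qquad w_i=u_i\ \text{ on }\Gamma_i^- .
\end{equation}
Here $\V a_i=(a_{i1},\dots,a_{id})$, and $\Gamma_i^\pm$ is the part of $\partial\Omega$ where $\pm\V a_i\cdot\V n>0$ for the outer normal $\V n$.
\end{problem}

\begin{assumption}[Coefficients and weights]\label{as:pde}
The functions $a_{ik}\in C^2(\overline\Omega)$ have no zeros, and $\V B$ is continuous on $\overline\Omega$. There are $\mu_i\in C^2(\overline\Omega)$ and $C_L>0$ such that $E_i=\exp(\mu_i)$ and $\cE=\operatorname{diag}(E_1,\dots,E_m)$ satisfy
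\begin{equation}\label{eq:weight}
\sum_{i=1}^m\nabla\cdot(\V a_iE_i)\,v_i^2-2\V v^T\cE\V B\V v\le-C_L\V v^T\cE\V v
\qquad\text{in }\overline\Omega,\text{ for all }\V v\in\R^m .
\end{equation}
\end{assumption}

Inequality \eqref{eq:weight} follows from the conditions on the weights in \cite{HT}, which are recalled in \cite[Theorem 2.3]{HHMT}. By the divergence theorem, $L=\int_\Omega\V w^T\cE\V w$ satisfies $L'\le-C_LL$ along smooth solutions whenever
\begin{equation}\label{eq:cont-control}
\sum_i\int_{\Gamma_i^-}|\V a_i\cdot\V n|E_iu_i^2\le\sum_i\int_{\Gamma_i^+}|\V a_i\cdot\V n|E_iw_i^2 .
\end{equation}

\subsection{The discretized problem}

We divide $\Omega$ into cells with side lengths $\Delta x_k=D_k/M_k$, centres $\V x_\bj$ and volume $|V|$. We write $h=\Delta t$ and $t_n=nh$. Each component $i$ and direction $k$ has the Courant number $\nu_{ik}(\V x)=h|a_{ik}(\V x)|/\Delta x_k$ and a numerical viscosity coefficient $q_{ik}(\V x)$.

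A \emph{$k$-line} $\ell$ consists of a component $i$ and a row of $M=M_k$ cells parallel to the $k$th axis. Its cells are always numbered in the direction of the flow. A \emph{sweep} on this line is the update
\begin{equation}\label{eq:sweep}
\begin{gathered}
w_j^+=w_j-\frac{\nu_j}{2}(w_{j+1}-w_{j-1})+\frac{q_j}{2}(w_{j+1}-2w_j+w_{j-1}),\quad 1\le j\le M,\\
w_0=u,\qquad w_{M+1}=w_M=:y,
\end{gathered}
\end{equation}
where $\nu_j,q_j$ are the values of $\nu_{ik},q_{ik}$ at the cell centres. Starting from $\V w^{n,0}=\V w^n$, we obtain $\V w^{n,k}$ from $\V w^{n,k-1}$ by sweeping all $k$-lines, for $k=1,\dots,d$. The control and the outflow value in this sweep on the line $\ell$ are denoted by $u^n_\ell$ and $y^n_\ell$. The time step is completed by
\begin{equation}\label{eq:source}
\V w^{n+1}_\bj=\V w^{n,d}_\bj-h\V B(\V x_\bj)\V w^{n,d}_\bj .
\end{equation}
The discrete Lyapunov function is
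\[
\cL^n=|V|\sum_\bj(\V w^n_\bj)^T\cE(\V x_\bj)\V w^n_\bj .
\]
Throughout, $\|\cdot\|$ is the Euclidean norm, without mesh factors.

\begin{assumption}[Schemes]\label{as:scheme}
There is $\delta>0$, independent of the mesh, such that each pair $(\nu,q)=(\nu_{ik},q_{ik})$ satisfies $\nu\ge\delta$, $q\ge\nu^2$ and $\|q\|_{C^2(\overline\Omega)}\le1/\delta$, and is of one of the following types on $\overline\Omega$:
\[
\text{(I) } q\le1-\delta,\qquad\text{(II) } q\equiv1\text{ and }\nu\le1-\delta,\qquad\text{(III) } q\equiv\nu\equiv1 .
\]
\end{assumption}

Every fixed pair of constants in the $\ell^2$-stability range $0<\nu^2\le q\le1$ satisfies this assumption for some $\delta$. The Lax--Wendroff, upwind and Lax--Friedrichs schemes correspond to $q=\nu^2$, $q=\nu$ and $q=1$. The scheme is monotone if $q\ge\nu$.

Let $G_\ell^-$ and $G_\ell^+$ be the values of $\nu_{ik}E_i$ at the points where the axis of $\ell$ meets $\Gamma_i^-$ and $\Gamma_i^+$.

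\begin{definition}[Admissible controls]
A control is \emph{admissible} with constant $K_0$ if, for all $n$,
\begin{align}
\sum_\ell G_\ell^-(u^n_\ell)^2&\le\sum_\ell G_\ell^+(y^n_\ell)^2,\label{eq:C1}\\
|u^n_\ell|&\le K_0\big(|y^n_\ell|+h^{(d-1)/2}\|y^n\|\big)\quad\text{for all }\ell.\label{eq:C2}
\end{align}
The sums, and the vector $y^n=(y^n_\ell)_\ell$, extend over the lines of all components and directions. The control is \emph{linewise dissipative} if $G_\ell^-(u^n_\ell)^2\le G_\ell^+(y^n_\ell)^2$ for all $n$ and $\ell$.
\end{definition}

Linewise dissipative controls are admissible, with $K_0$ independent of the mesh.

\subsection{Decay of the discrete Lyapunov function}

\begin{theorem}[Decay without residual]\label{thm:main}
Let Assumptions \ref{as:pde} and \ref{as:scheme} hold, let $K_0>0$, and put $\theta=18^{-d-1}$. There are $h_0,K>0$, depending only on $\Omega$, the data in Assumption \ref{as:pde}, $\delta$ and $K_0$, with the following property. If $h\le h_0$, then every solution of \eqref{eq:sweep}, \eqref{eq:source} whose control is admissible with constant $K_0$ satisfies
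\begin{equation}\label{eq:main}
\cL^n\le K\exp\big(-(C_L-Kh^\theta)t_n\big)\,\cL^0\qquad\text{for all }n\ge0 .
\end{equation}
The estimate holds with $\theta=1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d=1$;
\item[(ii)] the control is linewise dissipative and each quotient $q_{ik}/\nu_{ik}$ is a constant $\ge1$.
\end{enumerate}
\end{theorem}

We comment on the hypotheses and on the form of the estimate.

\textbf{The setting of \cite{HHMT}.}
There $m=1$, $\V B=0$, the $a_k$ and $q_k$ are constant, and $\mu(\V x)=-\sum_kC_Lx_k/(da_k)$ up to an additive constant. We call this the \emph{model problem}. The condition on the control in \cite[Theorem 2.7]{HHMT} is linewise dissipativity, because the mean of the weight over the two cells adjacent to a boundary point is the same multiple of the point value at both ends of a line. We read the outflow ghost value in that condition as the one of the current sweep, as the proof in \cite{HHMT} does. Thus \eqref{eq:main} applies on fine meshes to all controls considered there, for any fixed parameters in the stability range. Case (ii) then covers all monotone schemes, for which Proposition \ref{prop:explicit} also gives explicit constants.

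\textbf{Non-local controls.}
Condition \eqref{eq:C1} is the midpoint rule for \eqref{eq:cont-control}. The last term in \eqref{eq:C2} is comparable to the quadratic mean of all outflow values. Hence \eqref{eq:C2} follows from \eqref{eq:C1} if $d=1$, or if each component of the control is constant on each face. Feedbacks of the latter kind are used in the two-dimensional computations of \cite{HHMT}, but are not covered by the discrete theorem there.

\textbf{Optimality.}
By Proposition \ref{prop:sharp}, the rate in \eqref{eq:main} cannot in general be replaced by $C_L-o(h)$, the prefactor cannot be replaced by $1+o(1)$, and the theorem is false without \eqref{eq:C2}.

\section{Proof of Theorem \ref{thm:main}}

Section \ref{sec:1d} deals with one sweep on one line. Section \ref{sec:md} estimates the solution near faces and edges and then assembles the Lyapunov function. The positive constants $c,C$ depend only on the quantities listed in the theorem, and $h$ is sufficiently small. By Assumption \ref{as:scheme}, both $\Delta x_k$ and $1/M_k$ are comparable to $h$.

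\subsection{One-dimensional analysis}\label{sec:1d}

We fix a line and write $w=(w_1,\dots,w_M)$. A sequence $\phi$ is \emph{slowly varying} if $|\phi_j|\le C$ and $|\phi_{j+1}-\phi_j|\le Ch$. This applies to
\[
\alpha=\frac{q+\nu}{2},\qquad\gamma=\frac{q-\nu}{2},\qquad\tau=\frac{\nu(1-q)}{2}\ge0 .
\]
We put $\rho_j=\min(j,M+1-j)$, $p_j=w_{j+1}-w_j$ and $\sigma_j=p_j-p_{j-1}$. Thus $p_0=w_1-u$, $p_M=0$ and $w_j^+=w_j-\alpha_jp_{j-1}+\gamma_jp_j$. The numerical dissipation is
\[
\cW=\sum_{j=1}^MW_j,\qquad W_j=\frac{q_j-\nu_j^2}{4}(p_j+p_{j-1})^2+\frac{q_j(1-q_j)}{4}\sigma_j^2\ge0 .
\]
For type I we have $W_j\ge c\sigma_j^2$. For types II and III we have $\tau\equiv0$.

\begin{lemma}[Energy identity]\label{la:id}
For arbitrary weights $\phi_j$, the increment $I[\phi]=\sum_{j=1}^M\phi_j((w_j^+)^2-w_j^2)$ is given by
\begin{equation}\label{eq:id}
\begin{aligned}
I[\phi]={}&\phi_1(\alpha_1u^2-\tau_1p_0^2)+\sum_{j=1}^Mb_j[\phi]w_j^2-\sum_{j=1}^M\phi_jW_j\\
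&-\sum_{j=1}^{M-1}\big((\tau\phi)_{j+1}-(\tau\phi)_j\big)p_j^2,
\end{aligned}
\end{equation}
where $b_j[\phi]=(\alpha\phi)_{j+1}-(\alpha\phi)_j-(\gamma\phi)_j+(\gamma\phi)_{j-1}$ for $1<j<M$, and
\[
b_1[\phi]=(\alpha\phi)_2-(\alpha\phi)_1-(\gamma\phi)_1,\qquad b_M[\phi]=(\gamma\phi)_{M-1}-(\alpha\phi)_M .
\]
Moreover, with coefficients taken at $j=1$, the form $F(u,w_1)=\alpha u^2-\gamma w_1^2-\tau(w_1-u)^2$ satisfies
\begin{equation}\label{eq:F}
F\le3u^2\qquad\text{and}\qquad F\le\nu u^2-2\gamma up_0+\gamma\nu p_0^2 .
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square gives
\[
(w_j^+)^2=\alpha_jw_{j-1}^2+(1-q_j)w_j^2+\gamma_jw_{j+1}^2-W_j-\tau_j(p_{j-1}^2-p_j^2),
\]
and \eqref{eq:id} follows by shifting indices. Since $\gamma+\tau=q(1-\nu)/2$,
\[
F=(\alpha-\tau)u^2+2\tau uw_1-\tfrac12q(1-\nu)w_1^2=\nu u^2-2\gamma up_0-\tfrac12q(1-\nu)p_0^2 .
\]
The first bound follows from $\tau\le\nu(1-\nu)$, $q\ge\nu^2$ and Young's inequality. The second follows from $\gamma\nu+q(1-\nu)/2=(q-\nu^2)/2\ge0$.
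\end{proof}

We will also use the summation by parts formula
\begin{equation}\label{eq:sbp}
\sum_{j=0}^{M-1}\psi_jp_j^2=-\psi_0up_0-\sum_{j=1}^M\psi_jw_j\sigma_j-\sum_{j=1}^M(\psi_j-\psi_{j-1})w_jp_{j-1}.
\end{equation}
The next estimate has no sharp constants, but it controls the solution near both ends of the line.

\begin{lemma}\label{la:rough}
There is $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$, the weights
$\phi_j=2+e^{-\epsilon j}-e^{-\epsilon(M-j)}$ and $\psi_j=e^{-\epsilon j}+e^{-\epsilon(M-j)}$ satisfy
\[
I[\phi]+c\epsilon\sum_{j=1}^M\psi_jw_j^2+\tfrac12\cW\le Cu^2+Ch\|w\|^2 .
\]
\end{lemma}

\begin{proof}
We have $1\le\phi_j\le3$ and $\phi_{j\pm1}-\phi_j=\mp\epsilon\psi_j(1+O(\epsilon))$. Since $\alpha-\gamma=\nu\ge\delta$ and $\alpha\ge\delta/2$, for small $\epsilon_0$ we get
\[
b_1[\phi]+\gamma_1\phi_1\le-2c\epsilon\psi_1+Ch,\qquad b_j[\phi]\le-2c\epsilon\psi_j+Ch\quad(2\le j\le M).
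\]
The remaining inflow terms in \eqref{eq:id} equal $\phi_1F\le9u^2$. The last sum in \eqref{eq:id} occurs only for type I, and its modulus is at most $Ch\|w\|^2+C\epsilon\sum_j\psi_jp_j^2$. We use \eqref{eq:sbp}, the bounds $|\psi_j-\psi_{j-1}|\le C\epsilon\psi_j$ and $W_j\ge c\sigma_j^2$, and Young's inequality to obtain
\[
C\epsilon\sum_j\psi_jp_j^2\le\tfrac12\cW+C'u^2+C'\epsilon^2\sum_{j=1}^M\psi_jw_j^2 .
\]
The last term is absorbed if $\epsilon_0$ is small.
\end{proof}

Let $S$ be the sweep with $u=0$, and put $T=S^2-\mathrm{Id}$. This operator will serve as a derivative along the line. The square is needed because the Lax--Friedrichs scheme does not damp the mode $(-1)^j$.

\begin{lemma}\label{la:T}
For every $R\ge1$,
\begin{equation}\label{eq:T1}
\sum_{\rho_j\le R}w_j^2\le CR\big(\|w\|\,\|Tw\|+h\|w\|^2\big).
\end{equation}
For types I and II, with $\cW$ computed from any inflow value $u$,
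\begin{equation}\label{eq:T2}
\|Tw\|^2\le C\Big(\|w\|\,\cW^{1/2}+u^2+\sum_{\rho_j\le4}w_j^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma \ref{la:rough} with $u=0$ and $\epsilon=\epsilon_0/R$ to $w$ and to $Sw$, and add. This gives
\[
c\epsilon\sum_j\psi_jw_j^2\le\sum_j\phi_j\big(w_j^2-(S^2w)_j^2\big)+Ch\|w\|^2,
\]
which implies \eqref{eq:T1}.

For type I, the factorization $T=(S+\mathrm{Id})(S-\mathrm{Id})$ yields $\|Tw\|^2\le C(w_1^2+\sum_jp_j^2)$. Then \eqref{eq:T2} follows from \eqref{eq:sbp} with $\psi\equiv1$. For type II we have $W_j\ge c(w_{j+1}-w_{j-1})^2$ and
\[
(Tw)_j=\alpha_j\alpha_{j-1}(w_{j-2}-w_j)+\gamma_j\gamma_{j+1}(w_{j+2}-w_j)\qquad\text{if }\rho_j\ge3 .
\]
These entries contribute at most $C\min(\|w\|^2,\cW)\le C\|w\|\cW^{1/2}$. The other entries involve only cells with $\rho_j\le4$.
\end{proof}

The continuous problem has the inflow term $\nu u^2$. The form $F$ can exceed it unless $\gamma=0$, so we correct the energy near the inflow end. Put
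\[
r=\gamma_1/\alpha_1,\qquad r_\pm=\max(\pm r,0),\qquad P_j=1-r_+^{\,j}\quad(j\ge1).
\]
There is $r_0\in[\frac12,1)$, depending only on $\delta$, with $|r|\le r_0$. For $\omega\in[r_0,1)$, and with $w$ extended by zero for $j>M$, we define
\begin{equation}\label{eq:Z}
\begin{gathered}
\bar w=(1-r)\sum_{j\ge1}r^{j-1}w_j,\qquad\xi_j=\sum_{j'\ge j}r^{j'-j}(w_{j'+1}-w_{j'}),\\
Z(w)=\frac{r_-}{1+r_-}\,\bar w^2+r_-\sum_{j\ge1}\omega^{j-1}\xi_j^2 .
\end{gathered}
\end{equation}
The factor $P$ acts when the scheme is monotone at the inflow, and $Z$ acts when it is not. Since $|r|\omega^{-1/2}\le r_0^{1/2}$, Young's inequality for convolutions gives, for any sequence $z$,
\begin{equation}\label{eq:conv}
\sum_{j\ge1}\omega^j\Big(\sum_{j'\ge j}|r|^{j'-j}|z_{j'}|\Big)^2\le\big(1-r_0^{1/2}\big)^{-2}\sum_{j\ge1}\omega^jz_j^2 .
\end{equation}
In particular $0\le Z(w)\le C\sum_{j\ge1}\omega^jw_j^2$.

\begin{lemma}[Corrected energy]\label{la:layer}
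Let $\phi\ge0$ be slowly varying. Then
\begin{equation}\label{eq:layer-a}
I[\phi P]\le Cu^2+Ch\|w\|^2 .
\end{equation}
Suppose in addition that $\phi\ge c$. If $\omega$ is fixed close enough to $1$, depending only on $\delta$ and the upper and lower bounds of $\phi$, then $H(w)=\sum_j\phi_jP_jw_j^2+\phi_1Z(w)$ satisfies
\begin{equation}\label{eq:layer-b}
\begin{aligned}
H(w^+)-H(w)\le{}&\nu_1\phi_1u^2-\nu_M\phi_My^2+\sum_{1<j<M}b_j[\phi]w_j^2\\
&+Ch\Big(u^2+\sum_{j=1}^M\rho_j^{-2}w_j^2\Big)+Ch^2\|w\|^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Part I: the diagonal term.}
We apply \eqref{eq:id} with the weight $\phi P$. If $r\ge0$ and the sequences $\alpha,\gamma,\phi$ are replaced by their values at $j=1$, then $\alpha_1r=\gamma_1$ gives $b_1[\phi P]=0$ and $b_j[\phi(1-P)]=0$ for $1<j<M$. At the index $j$ the replacement changes these sequences by $O(jh)$. Hence
\[
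b_1[\phi P]=O(h),\qquad b_j[\phi P]=b_j[\phi]+O(hjr_0^{\,j})\quad(1<j<M),
\]
and $\alpha_1P_1=\nu_1$. If $r<0$, then $P\equiv1$ and $b_1[\phi]=-\gamma_1\phi_1+O(h)$. In both cases $b_M[\phi P]=-\nu_M\phi_M+O(h)$. As $P$ is non-decreasing, $(\tau\phi P)_{j+1}-(\tau\phi P)_j\ge-Ch$. With $F_*=\nu_1u^2$ for $r\ge0$ and $F_*=F$ for $r<0$, we conclude that
\begin{equation}\label{eq:diag}
\begin{aligned}
I[\phi P]\le{}&\phi_1F_*-\nu_M\phi_My^2+\sum_{1<j<M}b_j[\phi]w_j^2-\sum_j\phi_jP_jW_j\\
&+Ch\sum_j\rho_j^{-2}w_j^2+Ch\sum_{j=1}^{M-1}p_j^2 .
\end{aligned}
\end{equation}
The last term occurs only for type I. Since $F_*\le3u^2$ and $b_j[\phi]=O(h)$ for $1<j<M$, this proves \eqref{eq:layer-a}.

Now let $\phi\ge c$. By \eqref{eq:sbp} with $\psi\equiv1$, the last term in \eqref{eq:diag} is at most
\[
\tfrac12\sum_j\phi_jP_jW_j+Ch(u^2+w_1^2)+Ch^2\|w\|^2 .
\]
This proves \eqref{eq:layer-b} for $r\ge0$. From now on let $r<0$. The line is then of type I, and half of the dissipation is still available.

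\textbf{Part II: the correction $Z$ on a half-line.}
In this part all coefficients are frozen at $j=1$, and $p_j,\sigma_j$ refer to the sequence $u,w_1,\dots,w_M,0,0,\dots$. Its update is $\tilde w_j=w_j-\alpha(p_{j-1}-rp_j)$ for $j\ge1$. By telescoping, $\bar w=u+\xi_0$, and the update changes $\bar w$ by $-\alpha(1-r)p_0=-\nu p_0$. Since $r_-/(1+r_-)=-\gamma/\nu$, the first term of $Z$ changes by $2\gamma(u+\xi_0)p_0-\gamma\nu p_0^2$. By \eqref{eq:F}, the sum of this change and $F(u,w_1)$ is at most
\begin{equation}\label{eq:first}
\nu u^2+2\gamma\xi_0p_0 .
\end{equation}

The sequence $(\xi_j)_{j\ge1}$ has finite support and is updated by the same frozen scheme, with inflow value $\xi_0$. We apply \eqref{eq:id} to it with the weights $\omega^{j-1}$. Because $\gamma<0$, these weights give $b_1\le-\gamma$ and $b_j\le0$ for $j\ge2$. So $\sum_{j\ge1}\omega^{j-1}\xi_j^2$ increases by at most
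\begin{equation}\label{eq:second}
F(\xi_0,\xi_1)+\tau(1-\omega)\sum_{j\ge1}\omega^{j-1}(\xi_{j+1}-\xi_j)^2 .
\end{equation}
Put $\pi=\xi_1-\xi_0$. Then $p_0=\xi_0-r\xi_1=(1-r)\xi_0-r\pi$. From \eqref{eq:F} and $\gamma(1-r)=r\nu$ we get
\begin{align*}
2\gamma\xi_0p_0+r_-F(\xi_0,\xi_1)
&\le2r\nu\xi_0^2-2r\gamma\xi_0\pi-r\big(\nu\xi_0^2-2\gamma\xi_0\pi+\gamma\nu\pi^2\big)\\
&=r\nu(\xi_0^2-\gamma\pi^2)\le0 .
\end{align*}
Finally, $\xi_{j+1}-\xi_j=\sum_{j'\ge j+1}r^{j'-j-1}\sigma_{j'}$. We add \eqref{eq:first} and $r_-$ times \eqref{eq:second}, and use \eqref{eq:conv}. The result is
\begin{equation}\label{eq:half}
Z(\tilde w)-Z(w)+F(u,w_1)\le\nu u^2+C_0(1-\omega)\sum_{j\ge1}\omega^j\sigma_j^2,
\end{equation}
where $C_0$ depends only on $\delta$.

\textbf{Part III: return to the line.}
The second differences in \eqref{eq:half} agree with the original ones for $j<M$. We fix $\omega$ so close to $1$ that their contribution, multiplied by $\phi_1$, is at most $\frac12\sum_j\phi_jW_j$. The indices $j\ge M$ contribute at most $C\omega^M\|w\|^2\le Ch^2\|w\|^2$. For the zero extension of $w^+$ we have
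\[
|w_j^+-\tilde w_j|\le Chj\,(|w_{j-1}|+|w_j|+|w_{j+1}|),\qquad j\ge1 .
\]
This follows from slow variation for $j<M$, and from $hj\ge c$ for $j\ge M$. Therefore
\[
Z(w^+)-Z(\tilde w)\le Z(w^+-\tilde w)^{1/2}Z(w^++\tilde w)^{1/2}\le Ch\Big(u^2+\sum_{j=1}^Mj^{-2}w_j^2\Big).
\]
Together with Part I and \eqref{eq:half}, this gives \eqref{eq:layer-b}.
\end{proof}

\subsection{Multi-dimensional analysis}\label{sec:md}

We first fix one component and prescribe its inflow data. The index $j_k$ is counted along the flow of this component. From now on $\rho_k=\min(j_k,M_k+1-j_k)$ denotes the distance of a cell from the boundary in direction $k$. It does not depend on the component. A subscript on a norm restricts it to the indicated cells.

We number the sweeps consecutively by $s=1,\dots,\bar s$, where $\bar s\le2d/h$. Sweep $s$ has the direction $k(s)\equiv s\pmod d$. Let $S_k$ act as $S$ on all $k$-lines, and consider
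\begin{equation}\label{eq:open}
v^s=S_{k(s)}v^{s-1}+\alpha u^s+f^s .
\end{equation}
Here $u^s$ is the grid function that carries the inflow values in the first cells of the $k(s)$-lines and vanishes elsewhere. Let $\cW^s$ be the total dissipation of sweep $s$, and put
\[
A^2=\|v^0\|^2+\sum_s\|u^s\|^2+h^{-1}\sum_s\|f^s\|^2 .
\]

We will pass from the sweeps in one direction to all sweeps as follows. If $z^s=S_{k(s)}z^{s-1}+\tilde f^s$, then for all $k,l$ and $N\ge1$,
\begin{equation}\label{eq:transfer}
\sum_s\|z^s\|^2_{\rho_k\le N}\le C\Big(\|z^0\|^2+\sum_s\|\tilde f^s\|^2+\sum_{k(s)=l}\|z^{s-1}\|^2_{\rho_k\le N+1}\Big).
\end{equation}
Indeed, each $z^s$ arises in at most $d$ consecutive sweeps from $z^0$ or from the state before a sweep in direction $l$. These sweeps move information by at most one cell in direction $k$.

\begin{lemma}[Faces]\label{la:face}
For all $k$ and $N\ge1$, the solution of \eqref{eq:open} satisfies
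\[
\max_s\|v^s\|^2+\sum_s\cW^s+\frac1N\sum_s\|v^s\|^2_{\rho_k\le N}\le CA^2 .
\]
The same holds if the last term of $A^2$ is replaced by $\sum_s\|f^s\|(\|v^s\|+\|f^s\|)$.
\end{lemma}

\begin{proof}
Consider $\sum_\bj\phi_{j_k}(v^s_\bj)^2$, with $\phi$ from Lemma \ref{la:rough} and $\epsilon=\epsilon_0/N$. That lemma applies directly to the sweeps in direction $k$. In the other sweeps the weight is constant on each line, and we use the lemma with $\epsilon=0$. Adding $f^s$ increases the weighted sum by at most $6\|f^s\|\|v^s\|$. Gronwall's inequality and \eqref{eq:transfer} with $l=k$ now give the second version. The first follows from it by Young's inequality, because
$\sum_s\|f^s\|\|v^s\|\le\max_s\|v^s\|\,(\bar s\sum_s\|f^s\|^2)^{1/2}$.
\end{proof}

Let $\Theta_R$ be the set of cells with $\rho_k\le R$ and $\rho_l\le R$ for some pair $k\ne l$ in which the direction $l$ is of type I or II. The next lemma says that the solution is small near these edges unless it is fed there. Its proof is a cutoff argument in the manner of Caccioppoli's inequality.

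\begin{lemma}[Edges]\label{la:edge}
Let $R,N,s_*$ be integers with $2\le R\le N\le h^{-2/3}$ and $s_*\ge N$. Then the solution of \eqref{eq:open} satisfies
\[
\sum_{s\ge s_*}\|v^s\|^2_{\Theta_R}\le CR\sum_{s>s_*-N}\|u^s\|^2_{\Theta_{3N}}+CR^2N^{-1/4}A^2 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{la:face}, the part of $v$ generated by the inflow data in $\Theta_{3N}$ with $s>s_*-N$ is bounded by the first term on the right. By linearity we may assume that these data vanish. Fix a pair $k\ne l$ as in the definition of $\Theta_R$, and let $T=S_l^2-\mathrm{Id}$.

Each $S_{k'}$ is a combination of the identity and two shifts in direction $k'$, closed by the boundary conditions, with coefficients that are Lipschitz in $\V x$. Shifts in different directions commute. Hence the commutators satisfy $\|[T,S_{k'}]\|\le Ch$ for all $k'$. We have
\[
Tv^s=S_{k(s)}Tv^{s-1}+[T,S_{k(s)}]v^{s-1}+T(\alpha u^s+f^s),
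\]
and the squared norms of the last two terms sum over $s$ to at most $CA^2$. The set $\{\rho_k\le3N+1\}$ consists of whole $l$-lines. We apply \eqref{eq:transfer} to $Tv$, and \eqref{eq:T2} on these lines. By the Cauchy--Schwarz inequality and Lemma \ref{la:face},
\begin{equation}\label{eq:Y}
\begin{aligned}
\sum_s\|Tv^s\|^2_{\rho_k\le3N}
&\le CA^2+C\Big(\sum_s\|v^s\|^2_{\rho_k\le3N+1}\Big)^{1/2}\Big(\sum_s\cW^s\Big)^{1/2}\\
&\le CN^{1/2}A^2 .
\end{aligned}
\end{equation}

Let $\zeta(t)=\min(1,\max(2-t,0))$, and put
\[
\chi^s=\zeta(\rho_k/N)\,\zeta(\rho_l/N)\,\zeta\big(1+(s_*-s)/N\big),\qquad z^s=\chi^sTv^s .
\]
Then $z^0=0$, and $\chi^sT(\alpha u^s)=0$ by our assumption on the inflow data. So $z$ solves \eqref{eq:open} with zero inflow and the source
\[
\tilde f^s=(\chi^sS_{k(s)}-S_{k(s)}\chi^{s-1})Tv^{s-1}+\chi^s\big([T,S_{k(s)}]v^{s-1}+Tf^s\big).
\]
The first term has norm at most $CN^{-1}\|Tv^{s-1}\|_{\rho_k\le3N}$. By \eqref{eq:Y} and $h\le N^{-3/2}$,
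\[
\sum_s\|\tilde f^s\|^2\le CN^{-3/2}A^2,\qquad\sum_s\|z^s\|^2\le CN^{1/2}A^2 .
\]
The second version of Lemma \ref{la:face} now gives $\sum_s\|z^s\|^2_{\rho_k\le R}\le CRN^{-1/2}A^2$. The commutator $[T,\chi^s]$ acts within $l$-lines and has norm at most $C/N$. Hence
\[
\sum_s\|T(\chi^sv^s)\|^2_{\rho_k\le R}\le CRN^{-1/2}A^2,\qquad\sum_s\|\chi^sv^s\|^2_{\rho_k\le R}\le CRA^2 .
\]
We apply \eqref{eq:T1} to $\chi^sv^s$ on all $l$-lines with $\rho_k\le R$ and sum over $s$. This yields
\[
\sum_s\|\chi^sv^s\|^2_{\rho_k,\rho_l\le R}\le CR^2(N^{-1/4}+h)A^2 .
\]
Since $\chi^s=1$ on these cells for $s\ge s_*$, the lemma follows.
\end{proof}

We return to the controlled system. Let $\cW^{n,k}$ be the total dissipation of all components in the $k$th sweep of step $n$. In the norm $\|\V w\|_{\Theta_R}$, each component is restricted to its own set $\Theta_R$.

\begin{lemma}[Closed loop]\label{la:closed}
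There is $\eta\in(0,1]$, independent of $h$, such that with $n_*=\lfloor\eta/h\rfloor$ every solution with an admissible control satisfies, for all $l$ and $N\ge1$,
\begin{equation}\label{eq:W1}
\max_{\substack{n<2n_*\\0\le k\le d}}\|\V w^{n,k}\|^2+\sum_{n<2n_*}\Big(\sum_{k=1}^d\cW^{n,k}+\frac1N\sum_{k=0}^d\|\V w^{n,k}\|^2_{\rho_l\le N}\Big)\le C\|\V w^0\|^2 .
\end{equation}
Moreover, for $\theta=18^{-d-1}$ and $R=\lfloor h^{-\theta}\rfloor$,
\begin{equation}\label{eq:W2}
\sum_{n_*\le n<2n_*}\ \sum_{k=0}^{d-1}\|\V w^{n,k}\|^2_{\Theta_R}\le CR^{-1}\|\V w^0\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Part I: decomposition.}
We take $\eta$ so small that $2n_*<M_k$ for all $k$, and put $\bar s=2dn_*$. Fix a component $i$. The values $v^{nd+k}=w_i^{n,k}$, $0\le k<d$, solve \eqref{eq:open} with $f^{(n+1)d}=-h(\V B\V w^{n,d})_i$ and $f^s=0$ otherwise. Note that $|\V w^{n,d}_\bj|\le2|\V w^{n+1}_\bj|$ for small $h$. By \eqref{eq:C2} we can write
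\[
u^n_\ell=\kappa^n_\ell y^n_\ell+\hat u^n_\ell,\qquad|\kappa^n_\ell|\le K_0,\qquad|\hat u^n_\ell|\le K_0h^{(d-1)/2}\|y^n\| .
\]
We now regard $\kappa$, $\hat u$ and $f$ as given. Let $v_0$ solve \eqref{eq:open} with initial value $w_i^0$, inflow $\hat u$ and source $f$. For $g\ge1$, let $v_g$ have zero initial value, zero source, and as inflow $\kappa$ times the outflow of $v_{g-1}$.

We claim that $v_d$ has no outflow. By linearity, $v_g$ is a sum of terms labelled by the directions $k_1,\dots,k_g$ of the successive injections. A term that has been injected in direction $k$ vanishes wherever $j_k$ exceeds the number of sweeps performed so far in direction $k$. Later injections in other directions preserve this property, since they do not change $j_k$. Such a term therefore has no outflow in direction $k$. Thus $k_1,\dots,k_g$ are distinct for every non-zero term, which proves the claim. Consequently $v_0+\dots+v_d$ solves the same recursion as $v$, and
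\[
v=v_0+\dots+v_d .
\]

\textbf{Part II: proof of \eqref{eq:W1}.}
Put $Y=\sum_{n<2n_*}\|y^n\|^2$, and let $X$ be the maximum in \eqref{eq:W1}. There are at most $Ch^{1-d}$ lines, so
\[
\sum_s\|\hat u^s\|^2\le CY,\qquad h^{-1}\sum_s\|f^s\|^2\le C\eta X .
\]
Data on a $k$-line can affect the outflow of $v_0$ only if $\rho_l\le2n_*+1$ on this line for some $l\ne k$. For $h\le\eta$ there are at most $C\eta h^{1-d}$ such lines, and the sum of the squares of $\hat u$ over them and over all steps is at most $C\eta Y$. By Lemma \ref{la:face} with $N=1$, the outflow of each $v_g$ is bounded in norm by a constant times that of $v_0$. We apply this lemma to $v_0,\dots,v_d$ and sum over the components to get
\[
Y\le C(\|\V w^0\|^2+\eta Y+\eta X),\qquad X\le C(\|\V w^0\|^2+Y+\eta X),
\]
with $C$ independent of $\eta$. We fix $\eta$ so small that $X+Y\le C\|\V w^0\|^2$ follows. Then $A^2\le C\|\V w^0\|^2$ for $v$ and for each $v_g$, and Lemma \ref{la:face} gives \eqref{eq:W1}.

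\textbf{Part III: proof of \eqref{eq:W2}.}
Let $\theta_g=18^{-g-1}$ and $s_g=(g+1)\lceil h^{-2/3}\rceil$. We show by induction on $g\le d$ that
\begin{equation}\label{eq:ind}
\sum_{s\ge s_g}\|v_g^s\|^2_{\Theta_R}\le CR^{-1}\|\V w^0\|^2\qquad\text{for all integers }2\le R\le h^{-\theta_g}.
\end{equation}
We apply Lemma \ref{la:edge} with $N=R^{12}\le h^{-2/3}$ and $s_*=s_g$. Its second term has the required size, since $R^2N^{-1/4}=R^{-1}$. It remains to bound the first term.

At most $CNh^{2-d}$ lines start in $\Theta_{3N}$. For $g=0$ the first term is therefore at most $CRNhY\le CR^{-1}\|\V w^0\|^2$. Now let $g\ge1$. A line starts in $\Theta_{3N}$ exactly when it ends there, so the first term is at most
\[
CR\sum_{s\ge s_{g-1}}\|v^s_{g-1}\|^2_{\Theta_{3N}} .
\]
Since $3N\le R^{18}\le h^{-\theta_{g-1}}$, the induction hypothesis bounds this by $CRN^{-1}\|\V w^0\|^2$. This proves \eqref{eq:ind}. For small $h$ we have $s_d\le dn_*$, and summation over $g$ gives \eqref{eq:W2}.
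\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a given component $i$ and a given cell, let $P^k$ be the value at this cell of the factor $P$ of the $k$-line through it. Put $\Pi^k=\prod_{l\ne k}P^l$ and $\phi^k=E_i\Pi^k$. The ratios $r$ of neighbouring parallel lines differ by $O(h)$, and $r=0$ for type III. Along a $k$-line we therefore have
\begin{equation}\label{eq:Pi}
0\le1-\Pi^k_j\le C\sum_l\rho_l^{-2},\qquad|\Pi^k_{j+1}-\Pi^k_j|\le Ch\sum_l\rho_l^{-2},
\end{equation}
where $l$ runs over the directions $l\ne k$ of type I or II. In particular $\phi^k$ is slowly varying. Also $\phi^k\ge c$, because $P^l\ge1-r_0$. We fix $\omega$ according to Lemma \ref{la:layer} and define
\[
\cH(\V w)=\sum_{i,\bj}E_i\Big(\prod_{k=1}^dP^k\Big)w_{i,\bj}^2+\sum_{k=1}^d\cZ_k(\V w),\qquad
\cZ_k=\sum_{k\text{-lines}}\phi^k_1Z,
\]
where $\phi_1^k$ is the value in the first cell of the line. Errors near faces and edges are measured by
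\[
\cB(\V w)=\sum_{i,\bj}\sum_k\rho_k^{-2}w_{i,\bj}^2,\qquad
\cC(\V w)=\sum_{i,\bj}\sum_{(k,l)}\max(\rho_k,\rho_l)^{-2}w_{i,\bj}^2,
\]
with $(k,l)$ as in the definition of $\Theta_R$. We have
\begin{equation}\label{eq:equiv}
c\|\V w\|^2\le\cH(\V w)\le C\|\V w\|^2,\qquad\Big|\cH(\V w)-\sum_\bj\V w_\bj^T\cE\V w_\bj\Big|\le C\cB(\V w).
\end{equation}
We abbreviate $\cH^n=\cH(\V w^n)$ and
\[
\varepsilon^n=\sum_{k=0}^d\big(h^2\|\V w^{n,k}\|^2+h\cB(\V w^{n,k})\big)+\sum_{k=1}^d\big(h\cW^{n,k}+\cC(\V w^{n,k-1})\big).
\]
By \eqref{eq:C1}, $h\|u^n\|^2\le Ch\|y^n\|^2\le C\varepsilon^n$.

\textbf{Part I: the terms along the sweep.}
Consider sweep $k$ of step $n$. The diagonal part of $\cH$ together with $\cZ_k$ is the sum, over all $k$-lines, of the energies $H$ of Lemma \ref{la:layer} with $\phi=\phi^k$. By \eqref{eq:Pi} and Taylor's formula, for either sign of $a_{ik}$,
\[
b_j[\phi^k]=h\,\partial_{x_k}(a_{ik}E_i)+O\Big(h^2+h\sum_l\rho_l^{-2}\Big),\qquad1<j<M_k .
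\]
The boundary terms in \eqref{eq:layer-b} equal
\begin{equation}\label{eq:bdry}
\Pi^k_1G_\ell^-(u^n_\ell)^2-\Pi^k_{M_k}G_\ell^+(y^n_\ell)^2+O(h)\big((u^n_\ell)^2+(y^n_\ell)^2\big).
\end{equation}
We use $\Pi_1^k\le1$. By \eqref{eq:Pi}, replacing $\Pi^k_{M_k}$ by $1$ costs at most $C\cC(\V w^{n,k-1})$ in total. So this part of $\cH$ increases by at most
\begin{equation}\label{eq:normal}
h\sum_{i,\bj}\partial_{x_k}(a_{ik}E_i)\,(w^{n,k-1}_{i,\bj})^2+\sum_{k\text{-lines}}\big(G_\ell^-(u^n_\ell)^2-G_\ell^+(y^n_\ell)^2\big)+C\varepsilon^n .
\end{equation}

\textbf{Part II: the corrections of the other directions.}
Let $l\ne k$. Only components for which the direction $l$ is of type I contribute to $\cZ_l$. Fix such a component and all indices except $j_k$ and $j_l$. Let $X_{j_k}$ be one of the linear forms $\xi_\iota$, $\iota\ge1$, or $\bar w$ from \eqref{eq:Z}, evaluated on the $l$-line with index $j_k$. For $\bar w$ we set $\iota=1$. Then
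\[
X_{j_k}=\sum_{j_l\ge\iota}\beta_{j_l}(r)\,w_{j_k,j_l},\qquad|\beta_{j_l}|+|\beta_{j_l}'|\le Cj_l\,r_0^{\,j_l-\iota}\ \text{ on }[-r_0,r_0],
\]
where $r$ varies slowly with $j_k$. The coefficient of $X_{j_k}^2$ in $\cZ_l$ has the form $\omega^\iota\phi_{j_k}P_{j_k}$. Here $\phi\ge0$ is slowly varying, uniformly in $\iota$, and $P$ belongs to the $k$-line with $j_l=1$.

The coefficients of the $k$-line with index $j_l$ differ from those of that line by $O(hj_l)$. Hence $X$ is updated by the sweep of the $k$-line with $j_l=1$, with inflow value $\sum_{j_l}\beta_{j_l}u_{j_l}$ (taking $r$ at $j_k=1$), up to an error of modulus at most
\[
Ch\sum_{j_l\ge\iota}j_l^2\,r_0^{\,j_l-\iota}\max_{|j'-j_k|\le1}|w_{j',j_l}| .
\]
Ghost values are included in the maximum. We apply \eqref{eq:layer-a} to $X$ and sum over all the forms. For any sequence $z$, the Cauchy--Schwarz inequality and $r_0\le\omega<1$ give
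\[
\sum_{\iota\ge1}\omega^\iota\Big(\sum_{j\ge\iota}j^2r_0^{\,j-\iota}|z_j|\Big)^2\le C\sum_{j\ge1}j^5\omega^jz_j^2\le C\sum_{j\ge1}j^{-2}z_j^2 .
\]
Thus the contribution of the component to $\cZ_l$ increases by at most
\[
C\sum_{k\text{-lines}}j_l^{-2}(u^n_\ell)^2+Ch\cB(\V w^{n,k-1}),
\]
where the sum is over the $k$-lines of this component. We have $\sum_{k\text{-lines}}j_l^{-2}\le Ch^{2-d}$. By \eqref{eq:C2}, the first term is therefore at most $C\cC(\V w^{n,k-1})+Ch\|y^n\|^2$. So $\cZ_l$ increases by at most $C\varepsilon^n$.

\textbf{Part III: a full time step.}
We sum over $k$. The boundary sums in \eqref{eq:normal} add up to a non-positive number by \eqref{eq:C1}. For a slowly varying weight $\psi$ of arbitrary sign, \eqref{eq:id} gives
\[
|I[\psi]|\le C\big(\cW+u^2+w_1^2+y^2+h\|w\|^2\big).
\]
We use this with $\psi=\partial_{x_k}(a_{ik}E_i)$ in the sweeps $k,\dots,d$. It allows us to replace $\V w^{n,k-1}$ by $\V w^{n,d}$ in the first term of \eqref{eq:normal}, at the cost $C\varepsilon^n$. By \eqref{eq:equiv} and polarization, the step \eqref{eq:source} changes $\cH$ by
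$-2h\sum_\bj(\V w^{n,d}_\bj)^T\cE\V B\V w^{n,d}_\bj+O(\varepsilon^n)$. Now \eqref{eq:weight} and \eqref{eq:equiv} yield
\[
\cH^{n+1}-\cH^n\le-C_Lh\sum_\bj(\V w^{n,d}_\bj)^T\cE\V w^{n,d}_\bj+C\varepsilon^n\le-C_Lh\,\cH^{n+1}+C\varepsilon^n .
\]
Since $h^2\cH^n\le C\varepsilon^n$, we obtain
\begin{equation}\label{eq:step}
\cH^{n+1}\le e^{-C_Lh}\cH^n+C\varepsilon^n .
\end{equation}

In cases (i) and (ii), \eqref{eq:step} holds with the terms $\cC$ omitted from $\varepsilon^n$. For $d=1$ they vanish. In case (ii) all $\cZ_l$ vanish and $\Pi^k$ is constant on each $k$-line, so the first two terms of \eqref{eq:bdry} have a non-positive sum on every line.

\textbf{Part IV: iteration.}
We split the weights in $\cB$ and $\cC$ into dyadic ranges. By \eqref{eq:W1}, a range $N/2<\rho_k\le N$, or $N/2<\max(\rho_k,\rho_l)\le N$, contributes at most $CN^{-1}\|\V w^0\|^2$ to the sum over $n<2n_*$. Hence the terms of $\varepsilon^n$ other than $\cC$ sum to at most $Ch\|\V w^0\|^2$. For $\cC$ we use \eqref{eq:W2} where $\max(\rho_k,\rho_l)\le R$, and the dyadic bound elsewhere. This gives
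\[
\sum_{n_*\le n<2n_*}\varepsilon^n\le Ch^\theta\cH^0,
\]
with $\theta=1$ in cases (i) and (ii).

The same argument can be started at any time level. With $\vartheta=\exp(-C_Lhn_*)\ge e^{-C_L}$, it follows from \eqref{eq:step} that
\[
\cH^{(g+2)n_*}\le\vartheta\,\cH^{(g+1)n_*}+C_1h^\theta\cH^{gn_*},\qquad g\ge0 .
\]
Also $\cH^{n_*}\le C\cH^0$ by \eqref{eq:W1}. The number $\bar\vartheta=\vartheta+C_1h^\theta/\vartheta$ satisfies $\bar\vartheta^2\ge\vartheta\bar\vartheta+C_1h^\theta$, so $\cH^{gn_*}\le C\bar\vartheta^{\,g}\cH^0$ by induction. As $hn_*\ge\eta/2$, we have $\bar\vartheta\le\exp(-(C_L-Kh^\theta)hn_*)$ for a suitable $K$. The intermediate time levels are covered by \eqref{eq:W1}. Finally, $\cL^n$ is comparable to $|V|\cH^n$ by \eqref{eq:equiv}, and \eqref{eq:main} follows.
\end{proof}

\section{Explicit rates and examples}

In this section we consider the model problem and put $\Lambda_k=C_LD_k/(d|a_k|)$. Linewise dissipativity then means $u^2\le e^{-\Lambda_k}y^2$ on each $k$-line. Note that $\nu_k\Lambda_k/M_k=C_Lh/d$. With $\alpha_k,\gamma_k$ and $r_k=\gamma_k/\alpha_k$ as in Section \ref{sec:1d}, now indexed by the direction, let
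\[
\varrho_k(z)=\alpha_kz^{-1}+1-q_k+\gamma_kz .
\]
We use the convention $0^0=1$.

\subsection{Monotone schemes}

For monotone schemes the condition on the mesh and all constants can be given in closed form.

\begin{proposition}\label{prop:explicit}
In the model problem, put $z_k=\exp(\Lambda_k/M_k)$ and assume $\nu_k\le q_k\le1$ and $r_kz_k^2<1$ for all $k$. Then $\varrho_k(z_k)<1$, and every linewise dissipative control gives
\[
\cL^n\le\prod_{k=1}^d\frac{\varrho_k(z_k)^n}{1-r_kz_k^2}\;\cL^0\qquad\text{for all }n\ge0 .
\]
For fixed $\nu_k,q_k$ we have $\prod_k\varrho_k(z_k)=1-C_Lh+O(h^2)$.
\end{proposition}

\begin{proof}
We drop the index $k$. The statements on $\varrho$ follow from $\varrho(z)=1-\alpha(z-1)(1-rz)/z$. The weights $\phi_j=z^{-j}-(rz)^j$ satisfy $\phi_0=0$ and, for $j\ge1$,
\[
\alpha\phi_{j+1}+(1-q)\phi_j+\gamma\phi_{j-1}=\varrho(z)\phi_j,\qquad1-rz^2\le z^j\phi_j\le1 .
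\]
As in \cite{YY}, we use Jensen's inequality, here in the form $(w_j^+)^2\le\alpha w_{j-1}^2+(1-q)w_j^2+\gamma w_{j+1}^2$. With $u^2\le z^{-M}y^2$ it gives
\begin{align*}
\sum_{j=1}^M\phi_j(w_j^+)^2-\varrho(z)\sum_{j=1}^M\phi_jw_j^2
&\le\big(\alpha\phi_1z^{-M}-\alpha\phi_{M+1}+\gamma\phi_M\big)y^2\\
&=-\gamma(z-1)\phi_My^2\le0 .
\end{align*}
Take the product of these weights over all directions. Sweep $k$ multiplies the corresponding energy by at most $\varrho_k(z_k)$. The claim follows because $\exp(\mu(\V x_\bj))$ is a constant multiple of $\prod_kz_k^{-j_k}$.
\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Consider the model problem with fixed $0<\nu_k^2\le q_k\le1$, and let $h$ be sufficiently small.
\begin{enumerate}
\item[(a)] For the feedback $u=e^{-\Lambda_k/2}y$ there is a non-zero solution with $\cL^n=e^{-C_ht_n}\cL^0$, where
\[
C_h=C_L+\frac{C_L}{d}\sum_{k=1}^d\frac{2(q_k-\nu_k)-(q_k-\nu_k^2)\Lambda_k}{4\nu_kM_k}+O(h^2).
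\]
In particular, $C_h\le C_L-ch$ if $q_k\le\nu_k<1$ for all $k$.
\item[(b)] If $d=1$ and $q\ne\nu$, then for the same feedback there are non-zero data with $\cL^1\ge(1+c)\cL^0$, where $c>0$ is independent of $h$.
\item[(c)] If $d=2$, $q_1=q_2=1$, $\nu_1=\frac12$ and $\nu_2=\frac18$, then there are a linear feedback satisfying \eqref{eq:C1} and a non-zero solution with $\cL^n\ge(1.1)^{2n}\cL^0$ for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix a direction and drop its index. For $z=e^\epsilon$ with $0\le\epsilon\le\Lambda/M$, let
\[
f_j=z^{j-M}-\frac{z-1}{1-rz}\,(rz)^{M+1-j},\qquad0\le j\le M+1 .
\]
Then $f_{M+1}=f_M$, and the sweep with $u=f_0$ multiplies $f$ by $\varrho(z)$. Moreover,
\[
\log(f_M/f_0)=\epsilon(M-\gamma/\nu)+O(M^{-2}).
\]
By the intermediate value theorem, $f_0=e^{-\Lambda/2}f_M$ for some
\[
\epsilon=\frac{\Lambda}{2M}\Big(1+\frac{\gamma}{\nu M}\Big)+O(M^{-3}).
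\]
The tensor product of these vectors is an eigenvector of the closed loop, and $C_h=-2h^{-1}\sum_k\log\varrho_k$. The formula now follows from
$\log\varrho(e^\epsilon)=-\nu\epsilon+\frac12(q-\nu^2)\epsilon^2+O(\epsilon^3)$.

(b) Normalize the weight $E=\exp(\mu)$ to be $1$ in the first cell. With $\zeta$ as in the proof of Lemma \ref{la:edge}, take
\[
w_j=(1+t)\,\zeta(j/N)+e^{\Lambda/2}\zeta\big((M+1-j)/N\big),\qquad|t|\le1,\quad4N\le M .
\]
Then $u=1$ and $p_0=t$, and \eqref{eq:id} gives $I[E]=-2\gamma t+O(t^2+N^{-1}+Nh)$. We first fix a small $t$ with $\gamma t<0$, and then a large $N$. For small $h$ we get $I[E]\ge|\gamma t|$, while $\sum_jE_jw_j^2\le CN$.

(c) Let $\bj_*$ be the corner cell that is last in direction $1$ and first in direction $2$. Let $\ell_1$ and $\ell_2$ be the lines through it. Put
\[
u^n_{\ell_2}=\big(G^+_{\ell_1}/G^-_{\ell_2}\big)^{1/2}y^n_{\ell_1}=(2+O(h))\,w^n_{\bj_*},
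\]
and let all other controls vanish. Then \eqref{eq:C1} holds. We start from the indicator function of $\bj_*$. The solution stays non-negative, so
$w^{n+1}_{\bj_*}\ge\alpha_2u^n_{\ell_2}=(\frac98+O(h))w^n_{\bj_*}\ge1.1\,w^n_{\bj_*}$.
\end{proof}

\textbf{Influence of the numerical viscosity.}
The computations in \cite{HHMT} show, for particular data, a faster decay than $e^{-C_Lt}$. Part (a) shows that this does not hold for all data, and that the viscosity enters the rate at order $h$. For all schemes between Lax--Wendroff and upwind with Courant numbers below one, $e^{C_Lt_n}\cL^n$ can be unbounded.

\section{Outlook}

On fine meshes, split 3-point schemes under admissible feedback are exponentially stable uniformly in the mesh, and the guaranteed rate converges to the rate $C_L$ of the continuous theory. The weighted norm $\cL^n$ itself need not decrease in each step. The proof works instead with a version corrected in the inflow layers.

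Three questions remain open. We do not know the best exponent $\theta$ outside cases (i) and (ii) of Theorem \ref{thm:main}. The value $18^{-d-1}$ comes from the induction in Lemma \ref{la:closed} and has not been optimized. Next, the proof needs non-vanishing velocity components, so it does not cover characteristic faces, which are allowed for the upwind scheme in \cite{YY}, or curved domains. Finally, the correction \eqref{eq:Z} is specific to 3-point stencils. A counterpart for the discontinuous Galerkin schemes used in the computations of \cite{HHMT} would be of interest.

\end{document}
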